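# Tight approximation bounds for prize-collecting forest problems with proper penalty functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best possible approximation ratio for a general prize-collecting version of the Goemans–Williamson constrained forest problem. As in the model of Sharma, Swamy and Williamson, the penalty is a monotone submodular function of the family of uncovered cuts. Their model makes it free to violate the union of any two violated sets, and this confines it to Steiner forest requirements. We assume the union rule only for disjoint sets, which admits every 0-1 proper function.

For these *proper* penalties we give a 2-approximation algorithm, and we prove that the factor 2 is optimal. A ratio of $2-\varepsilon$ is NP-hard even if all edges cost the same and each customer asks, at a common penalty, for a $T$-join or a point-to-point connection on a bounded number of terminals. For proper penalties given by a value oracle, a ratio of $2-\varepsilon$ needs $2^{\Omega(n)}$ queries, with no complexity assumption. These lower bounds do not apply to the original, narrower model.

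## 1 Introduction and related work

For thirty years, the benchmark for network design with 0-1 cut requirements has been the primal-dual 2-approximation algorithm of Goemans and Williamson [GW95], which builds on work of Agrawal, Klein and Ravi [AKR95]. It applies to every *proper* requirement function, and so it treats Steiner forests, $T$-joins and point-to-point connection alike. The factor 2 is the integrality gap of the underlying linear program, but there has been little evidence that it is a computational barrier. The classical hardness factor for Steiner tree is $96/95$ [CC08]. For Steiner forest, Ahmadi et al. [AGH+25b] recently broke the factor 2, and Gupta and Traub [GT25] reached 1.994.

In a prize-collecting problem, a requirement may be ignored in return for a penalty. Bienstock et al. [BGSW93] studied this for trees, and Hajiaghayi and Jain [HJ06] for forests. Sharma, Swamy and Williamson [SSW07] then looked for a general form of such problems. They charge a monotone submodular function of the family of uncovered cuts, and they obtain a primal-dual 3-approximation and an LP rounding 2.54-approximation. An online version of their model appears in [QUW17], and higher connectivity with submodular penalties on demand pairs is treated in [HKKN12].

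Könemann et al. [KOP+17] showed that the natural prize-collecting LP has integrality gap at least $9/4$. Ahmadi et al. nevertheless obtained a 2-approximation, first for prize-collecting Steiner forest [AGH+24] and then for the model of [SSW07] in [AGH+25a], where they ask whether 2 can be beaten. On the negative side, Bateni, Hajiaghayi and Marx [BHM10] proved that penalties make Steiner forest APX-hard on series-parallel graphs. We know of no earlier hardness result for these problems that comes close to 2.

The model of [SSW07] is closely tied to proper functions, but it does not contain all of them. As we explain in Section 2.1, one of its axioms forces the requirements to be of Steiner forest type, so that even a single $T$-join on four terminals is excluded. In this paper we weaken that axiom just enough to recover the whole Goemans–Williamson framework, and we determine the approximability of the resulting problem.

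The input is a graph $G=(V,E)$ with $n\ge2$ vertices, nonnegative integer edge costs $c_e$, and a function $\pi$ from families of subsets of $V$ to nonnegative integers. The function is given by an oracle that returns the value of any listed family. Let $\delta(S)$ be the set of edges with exactly one end in $S$. For $F\subseteq E$, let
$$\mathcal U(F)=\{S\subseteq V:\ \delta(S)\cap F=\emptyset\}$$
be the family of uncovered sets. We wish to minimize
$$\operatorname{cost}(F)=c(F)+\pi(\mathcal U(F)),$$
and we write $\mathrm{OPT}(\pi)$, or just $\mathrm{OPT}$, for the minimum. We call $\pi$ a *proper penalty function* if it has the following properties.

- (Normalization) $\pi(\emptyset)=\pi(\{V\})=0$.
- (Monotonicity) $\pi(\mathcal A)\le\pi(\mathcal B)$ whenever $\mathcal A\subseteq\mathcal B$.
- (Submodularity) $\pi(\mathcal A)+\pi(\mathcal B)\ge\pi(\mathcal A\cup\mathcal B)+\pi(\mathcal A\cap\mathcal B)$.
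- (Complement property) $\pi(\{S,V\setminus S\})=\pi(\{S\})$.
- (Disjoint union property) $\pi(\{A,B,A\cup B\})=\pi(\{A,B\})$ whenever $A\cap B=\emptyset$.

In [SSW07] the last equation is required for all $A$ and $B$. The basic example of a proper penalty is a list of customers, each with a proper requirement function and a fee that we pay unless that requirement is met.

We prove that the approximation threshold for proper penalties is exactly 2.

- There is a deterministic polynomial-time 2-approximation algorithm for every proper penalty function (Theorems 4.1 and 5.1).
- For every $\varepsilon>0$, a ratio of $2-\varepsilon$ is NP-hard (Theorem 6.1). This holds for explicit instances with equal edge costs and equal fees, in which each customer asks for a $T$-join, or each asks for a point-to-point connection, on $O_\varepsilon(1)$ terminals. It remains true if the penalty paid by the optimum is multiplied by any constant in the guarantee.
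- In the oracle model, a ratio of $2-\varepsilon$ needs $2^{\Omega(n)}$ queries, even for a randomized algorithm with unlimited computation (Theorem 7.1).

The NP-hardness holds already on graphs whose components have constant size. There, every proper constrained forest problem without penalties is solvable exactly, so the penalties alone move the threshold from 1 to 2. We also show that if the complement property or the disjoint union property is dropped, then polynomially many queries cannot give a ratio of $n^{1-\varepsilon}$ (Theorem 7.2). The two lower bounds of $2-\varepsilon$ use requirements that are not of Steiner forest type. They therefore leave open the question of [AGH+25a] for the narrower model of [SSW07].

The hardness result is our main contribution. It comes from a reduction from label cover in which each vertex on one side becomes a hypercube, and a label corresponds to the perfect matching in one coordinate direction. A consistent labeling gives a perfect matching, of $n/2$ edges, that serves almost all customers. Any solution with noticeably fewer than $n$ edges has many small components, and each small component points to a short list of labels. We decode these lists by the disjoint-sets argument that Dinur, Guruswami, Khot and Regev [DGKR05] used for hypergraph vertex cover with the biased long code of [DS05]. The oracle bound hides a random matching inside a rank function, following the pattern of [SF11, GKTW09].

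The algorithm runs the primal-dual method of [SSW07], treats the penalty it pays as sunk, and starts again. This idea, and the classification of dual sets by how often an optimal solution crosses them, are due to Ahmadi et al. [AGH+24, AGH+25a]. They repeat until no new penalty is paid. In their setting the sets already paid for form a Boolean algebra, which can grow at most $n$ times. In ours, chains of such families can be exponentially long. We show instead that the excess over 2 falls geometrically, so $O(\log n)$ rounds are enough.

Section 2 relates the model to proper functions. Sections 3, 4 and 5 describe, analyze and implement the algorithm. Section 6 proves NP-hardness, and Section 7 proves the oracle lower bounds.

## 2 Our model

**2.1 Connection to proper functions.** A function $f:2^V\to\{0,1\}$ is *proper* if $f(V)=0$, $f(S)=f(V\setminus S)$ for all $S$, and $f(A\cup B)\le\max(f(A),f(B))$ for disjoint $A,B$. Call a family of sets *closed* if it contains $V$ and is closed under complements and disjoint unions. Thus $f$ is proper exactly when $f^{-1}(0)$ is closed. If a closed family contains $A\subseteq B$, then it contains $B\setminus A$, which is the complement of $A\cup(V\setminus B)$.

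For families $\mathcal A$ and $\mathcal S$, write
$$\pi(\mathcal S\mid\mathcal A)=\pi(\mathcal S\cup\mathcal A)-\pi(\mathcal A),\qquad \operatorname{span}(\mathcal A)=\{S:\pi(\{S\}\mid\mathcal A)=0\}.$$
So $\operatorname{span}(\mathcal A)$ consists of the sets that are free once $\mathcal A$ has been paid for. It contains $\mathcal A$.

**LEMMA 2.1.** *Let $\pi$ be a proper penalty function and $\mathcal A$ a family.*

*(a) If $\mathcal B\subseteq\operatorname{span}(\mathcal A)$, then $\pi(\mathcal A\cup\mathcal B)=\pi(\mathcal A)$.*

*(b) The function $\pi(\cdot\mid\mathcal A)$ is a proper penalty function.*

*(c) The family $\operatorname{span}(\mathcal A)$ is closed.*

*Proof.* By monotonicity and submodularity, $\pi(\{S\}\mid\mathcal A)$ is nonnegative and does not increase as $\mathcal A$ grows. Adding the members of $\mathcal B$ one at a time gives (a).

For disjoint $A,B$, the set $A\cup B$ has marginal value zero over $\{A,B\}$, and hence over $\mathcal A\cup\{A,B\}$. Likewise $V\setminus S$ has marginal value zero over $\mathcal A\cup\{S\}$, and $V$ has marginal value zero over $\mathcal A$. Since $\pi(\cdot\mid\mathcal A)$ is monotone and submodular, (b) follows.

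If $A,B\in\operatorname{span}(\mathcal A)$ are disjoint, then
$$\pi(\mathcal A\cup\{A\cup B\})\le\pi(\mathcal A\cup\{A,B,A\cup B\})=\pi(\mathcal A\cup\{A,B\})=\pi(\mathcal A).$$
Complements are handled in the same way, which proves (c). ■

Conversely, if a monotone submodular $\pi$ with $\pi(\emptyset)=0$ has only closed spans, then it is proper: take $\mathcal A$ to be $\emptyset$, $\{S\}$ and $\{A,B\}$ in turn. Our axioms therefore say exactly that *whatever has been paid for, the remaining requirements form a proper function*.

Let $\mathcal C(F)$ be the family of vertex sets of the components of $(V,F)$. The members of $\mathcal U(F)$ are the unions of components, so $\pi(\mathcal U(F))=\pi(\mathcal C(F))$. In particular, one short query evaluates a solution, and some optimal solution is a forest.

Now suppose that the union property holds for all pairs of sets, as in [SSW07]. Then every span is a Boolean algebra. The sets outside it are those that split one of its atoms, and this is a Steiner forest requirement. For example, a $T$-join on $T=\{a,b,c,d\}$ places no requirement on $\{a,b\}$ or $\{b,c\}$. The full union property then forces the odd set $\{a,b,c\}$ to be free as well.

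**2.2 Problems that the model captures.** The model of [SSW07] is a special case of ours. Its requirement function $f$ can be omitted, because sets with $f(S)=0$ are assumed to carry no penalty. If $\pi(\{V\})>0$, then every solution pays this amount, and we pass to $\pi(\cdot\mid\{V\})$.

Next, let $f_1,\dots,f_m$ be proper functions, one for each customer. Let $h$ be a monotone submodular function on subsets of $\{1,\dots,m\}$ with $h(\emptyset)=0$. Then
$$\pi(\mathcal S)=h\big(\{i:\ f_i(S)=1\text{ for some }S\in\mathcal S\}\big)\tag{2.1}$$
is a proper penalty function, and $\pi(\mathcal U(F))$ is the value of $h$ on the customers that $F$ fails to serve. Two kinds of customer from [GW95] are used in Section 6.

- A *$T$-join customer* has a set $T$ of even size. It is served if every component contains an even number of vertices of $T$.
- A *point-to-point customer* has a set of sources and a disjoint set of equally many destinations. It is served if every component contains as many of its sources as of its destinations.

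With two terminals per customer and $h$ additive, either kind gives prize-collecting Steiner forest.

Finally, let $L(\mathcal S)$ be the subspace of $\mathrm{GF}(2)^V$ spanned by the indicator vectors of $V$ and of the members of $\mathcal S$. Put
$$r(\mathcal S)=\dim L(\mathcal S)-1.\tag{2.2}$$
Adding a complement or a disjoint union to $\mathcal S$ does not change $L(\mathcal S)$, so $r$ is a proper penalty function. It charges $r(\mathcal U(F))=|\mathcal C(F)|-1$.

## 3 The primal-dual algorithm

For a vector $y$ indexed by subsets of $V$, write $y(\mathcal S)=\sum_{S\in\mathcal S}y_S$. We call $y\ge0$ *feasible* if it satisfies the dual constraints of [SSW07]:
$$\sum_{S:\,e\in\delta(S)}y_S\le c_e\quad(e\in E),\qquad\qquad y(\mathcal S)\le\pi(\mathcal S)\quad(\mathcal S\subseteq2^V).$$
An edge or a family is *tight* if its constraint holds with equality.

Algorithm 1 maintains a forest $F$ and the laminar family $\mathcal L$ of all sets that have been components of $F$ so far. The vector $y$ is supported on $\mathcal L$. By monotonicity, only the constraints for subfamilies of $\mathcal L$ matter. A member of $\mathcal L$ is *marked* if it belongs to a tight subfamily of $\mathcal L$. A current component is *active* if it is not marked.

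> **Algorithm 1** (one round, with penalty function $\pi$).
>
> 1. Set $F=\emptyset$, $\mathcal L=\{\{v\}:v\in V\}$ and $y=0$.
> 2. While there is an active component, do the following.
>    - Raise $y_C$ for all active $C$ by the largest common amount that keeps $y$ feasible.
>    - If some edge leaving one of these components is now tight, add one such edge to $F$, and add the resulting component to $\mathcal L$.
> 3. Let $\mathcal D$ be the family of marked sets.
> 4. While some $e\in F$ has $\mathcal C(F\setminus\{e\})\subseteq\operatorname{span}(\mathcal D)$, delete $e$ from $F$.
> 5. Return $F$, $\mathcal D$ and $y$.

The full algorithm repeats this procedure. Each round treats everything marked in earlier rounds as already paid for.

> **Algorithm 2** (with $J\ge1$ rounds).
>
> 1. Set $\mathcal P_0=\emptyset$.
> 2. For $t=0,\dots,J-1$, run Algorithm 1 with the penalty function $\pi_t=\pi(\cdot\mid\mathcal P_t)$. Let $F_t$ and $\mathcal D_t$ be its output, and set $\mathcal P_{t+1}=\mathcal P_t\cup\mathcal D_t$.
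> 3. Return the forest $F_t$ of least cost under the original function $\pi$.

By Lemma 2.1(b), each $\pi_t$ is a proper penalty function.

## 4 Analysis of the primal-dual algorithm

We first bound the cost of a single round. We then show that if a round gives a poor bound, the next round faces a much cheaper instance. Both steps use the following fact, which replaces the closure under intersections used in earlier work.

**LEMMA 4.1.** *Let $\mathcal Z$ be a closed family and $H$ a forest with $\mathcal C(H)\subseteq\mathcal Z$. Let $R\subseteq H$, and suppose that each $e\in R$ satisfies $\delta(S)\cap H=\{e\}$ for some $S\in\mathcal Z$. Then $\mathcal U(H\setminus R)\subseteq\mathcal Z$.*

*Proof.* Take $e\in R$ and a corresponding set $S$. Deleting $e$ splits a component $K$ of $H$ into two sides $K_1$ and $K_2$. The set $S$ consists of one side, say $K_1$, together with some other components of $H$. Hence $S\setminus K_1\in\mathcal Z$. Taking differences gives $K_1\in\mathcal Z$, and then $K_2\in\mathcal Z$.

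A component $C$ of $H\setminus R$ is obtained from a component of $H$ by removing the far side of each edge of $R$ that leaves $C$. These far sides are pairwise disjoint members of $\mathcal Z$. So $C\in\mathcal Z$, and every union of such components is in $\mathcal Z$. ■

**4.1 The cost of one round.** Let $F,\mathcal D,y$ be the output of Algorithm 1, and let $Y=y(\mathcal L)$.

**LEMMA 4.2.** *We have $\pi(\mathcal D)=y(\mathcal D)\le Y$, $\ \mathcal U(F)\subseteq\operatorname{span}(\mathcal D)$, and $c(F)\le(2-2/n)Y$.*

*Proof.* The function $\pi(\mathcal S)-y(\mathcal S)$ is nonnegative and submodular, so a union of tight families is tight. Hence $\mathcal D$ is tight. A tight family stays tight as $y$ grows, so a marked set stays marked. When step 2 ends, all components are in $\mathcal D$. Step 4 keeps all components in $\operatorname{span}(\mathcal D)$, which is closed. This proves the first two claims.

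No set $S\in\mathcal D$ has $\delta(S)\cap F=\{e\}$. Otherwise, by Lemma 4.1, step 4 could still delete $e$.

The rest is the degree argument of [GW95]. All edges of $F$ are tight, so $c(F)=\sum_Sy_S\,|\delta(S)\cap F|$. Consider an iteration of step 2 with $a\ge1$ active components, and contract every component present at its start. The edges of $F$ between different components form a forest. The inactive components lie in $\mathcal D$, so none of them is a leaf.

Suppose $b$ inactive components are not isolated. The total degree is at most $2(a+b-1)$, and these $b$ components account for at least $2b$ of it. So the active components have total degree at most $2a-2\le(2-2/n)a$. Multiplying by the dual increase and summing over the iterations proves the last claim. ■

**4.2 The optimum after one round.** The next inequality condenses the argument of [AGH+24, AGH+25a]. Lemma 4.1 makes it valid for proper penalties.

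**LEMMA 4.3.** $\ \mathrm{OPT}\big(\pi(\cdot\mid\mathcal D)\big)+\pi(\mathcal D)+Y\le2\,\mathrm{OPT}(\pi)$.

*Proof.* Let $H$ be an optimal forest for $\pi$. Split $\mathcal L$ into $\mathcal L^0,\mathcal L^1,\mathcal L^2$ according to whether $|\delta(S)\cap H|$ is $0$, $1$, or at least $2$. Put $\mathcal D^j=\mathcal D\cap\mathcal L^j$. Feasibility of $y$ gives $c(H)\ge y(\mathcal L^1)+2y(\mathcal L^2)$ and $\pi(\mathcal U(H))\ge y(\mathcal L^0)$. Therefore
$$\mathrm{OPT}(\pi)\ge Y+y(\mathcal D^2).\tag{4.1}$$

Let $R$ be the set of edges of $H$ that leave some member of $\mathcal D^1$. Feasibility gives $c(R)\ge y(\mathcal D^1)$. Apply Lemma 4.1 with $\mathcal Z=\operatorname{span}(\mathcal U(H)\cup\mathcal D)$. Together with Lemma 2.1(a), it gives the first inequality in
$$\pi\big(\mathcal U(H\setminus R)\mid\mathcal D\big)\le\pi\big(\mathcal U(H)\mid\mathcal D\big)\le\pi(\mathcal U(H))-\pi(\mathcal D^0)\le\pi(\mathcal U(H))-y(\mathcal D^0).$$
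The second inequality is submodularity, since $\mathcal U(H)\cap\mathcal D=\mathcal D^0$. The third is feasibility.

Using $H\setminus R$ as a solution for the new penalty function, and recalling that $y(\mathcal D)=\pi(\mathcal D)$, we obtain
$$\mathrm{OPT}\big(\pi(\cdot\mid\mathcal D)\big)\le\mathrm{OPT}(\pi)-y(\mathcal D^0)-y(\mathcal D^1)=\mathrm{OPT}(\pi)-\pi(\mathcal D)+y(\mathcal D^2).$$
By (4.1), $y(\mathcal D^2)\le\mathrm{OPT}(\pi)-Y$, and the lemma follows. ■

**4.3 The performance guarantee.**

**THEOREM 4.1.** *For every proper penalty function, Algorithm 2 returns a solution of cost at most*
$$\Big(2-\frac1n+\frac1{2^J-1}\Big)\mathrm{OPT}.$$
*In particular, $J=\lceil\log_2(n+1)\rceil$ rounds give cost at most $2\,\mathrm{OPT}$.*

*Proof.* Let $A$ be the cost of the returned solution, and put $\rho=2-1/n$. For $0\le t\le J$, let $\pi_t=\pi(\cdot\mid\mathcal P_t)$ and
$$\Phi_t=\pi(\mathcal P_t)+\rho\,\mathrm{OPT}(\pi_t).$$
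Fix $t<J$. Let $Y$ be the dual value in round $t$, and let $q=\pi_t(\mathcal D_t)$. Then $\pi(\mathcal P_{t+1})=\pi(\mathcal P_t)+q$ and $\pi_{t+1}=\pi_t(\cdot\mid\mathcal D_t)$.

Apply Lemma 4.2 to $\pi_t$. It shows that $q\le Y$ and that every set in $\mathcal U(F_t)$ has marginal value zero over $\mathcal P_{t+1}$. Hence
$$A\le\pi(\mathcal P_t)+q+(2-2/n)Y.$$
Lemma 4.3 gives
$$\Phi_{t+1}\le\pi(\mathcal P_t)+q+\rho\big(2\,\mathrm{OPT}(\pi_t)-q-Y\big).$$
Adding these two bounds yields
$$A+\Phi_{t+1}\le2\Phi_t+\frac{q-Y}{n}\le2\Phi_t.$$
So $\Phi_{t+1}-A\le2(\Phi_t-A)$ in every round, and therefore $\Phi_J-A\le2^J(\Phi_0-A)$.

Now $\Phi_0=\rho\,\mathrm{OPT}$. By monotonicity,
$$\Phi_J\ge\pi(\mathcal P_J)+\mathrm{OPT}(\pi_J)=\min_F\big\{c(F)+\pi(\mathcal U(F)\cup\mathcal P_J)\big\}\ge\mathrm{OPT}.$$
It follows that $(2^J-1)A\le(2^J\rho-1)\mathrm{OPT}$. Since $\rho-1\le1$, this is the stated bound. ■

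## 5 Implementation of the algorithm

As in [SSW07], the family constraints are handled by submodular function minimization, which takes polynomial time [IFF01, Sch00].

**THEOREM 5.1.** *Algorithm 2 with $J=\lceil\log_2(n+1)\rceil$ runs in time polynomial in the size of $(G,c)$ and in $\log(2+\pi(2^V))$. Each oracle query lists $O(n\log n)$ sets.*

*Proof.* In each round $|\mathcal L|\le2n-1$, so $|\mathcal P_t|=O(n\log n)$. A value of $\pi_t$ takes two queries to $\pi$.

Consider one round. Each iteration of step 2 adds an edge or marks a new set, so there are fewer than $3n$ iterations. Let $s(\mathcal S)=\pi_t(\mathcal S)-y(\mathcal S)$ for $\mathcal S\subseteq\mathcal L$. A set $C$ is marked exactly when the minimum of $s$ over families containing $C$ is zero. This is a submodular minimization. Each test in step 4 compares $\pi_t(\mathcal D\cup\mathcal C(F\setminus\{e\}))$ with $\pi_t(\mathcal D)$.

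It remains to find the dual increase. The limit imposed by the edges is computed directly. The limit imposed by the families is the minimum of $s(\mathcal S)/a(\mathcal S)$, where $a(\mathcal S)>0$ is the number of active components in $\mathcal S$. We find it by the discrete Newton method.

Start with the family $\mathcal S_0$ of all active components. Given $\mathcal S_j$, let $\theta_j=s(\mathcal S_j)/a(\mathcal S_j)$ and minimize the submodular function $s-\theta_ja$. If the minimum is zero, then $\theta_j$ is the answer. Otherwise let $\mathcal S_{j+1}$ be a minimizer. It has $a(\mathcal S_{j+1})>0$ and $\theta_{j+1}<\theta_j$.

If $\mathcal S_{j+2}$ is defined, then $s-\theta_{j+1}a$ is smaller at $\mathcal S_{j+2}$ than at $\mathcal S_{j+1}$, whereas $s-\theta_ja$ is not. Subtracting gives $a(\mathcal S_{j+2})<a(\mathcal S_{j+1})$. So at most $n+1$ minimizations are needed.

Each iteration multiplies a common denominator of $y$ by at most $n$, and every $y_S$ is at most $\pi(2^V)$. Thus all numbers have polynomial size. ■

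## 6 Hardness of approximation

In this section we show that the factor 2 cannot be improved, even for penalties of the form (2.1) with $h$ a multiple of the cardinality function. The core is a statement about set systems that does not mention edge costs.

**LEMMA 6.1.** *For every $\varepsilon\in(0,1)$ there is a constant $s$ for which the following problem is NP-hard. We are given a set $V$ of $n$ points, each black or white, and a list $X_1,\dots,X_m$ of subsets of $V$, each of size at most $s$. We are also given a graph $G_0$ on $V$ whose edges join black points to white points and whose components have size at most $s$. We must distinguish two cases.*

- *(Yes) $G_0$ has a perfect matching $M$ such that at least $(1-\varepsilon)m$ of the sets $X_i$ are unions of edges of $M$.*
- *(No) For every $\zeta$ and every partition of $V$ into $\zeta n$ parts, at least $(\zeta-\varepsilon)m$ of the sets $X_i$ meet some part in an odd number of points.*

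Sections 6.1 to 6.3 prove the lemma, and Section 6.4 derives the hardness of approximation.

**6.1 The reduction.** A *label cover* instance consists of a bipartite graph with sides $U$ and $W$, alphabets $\Sigma$ and $\Gamma$, and a map $\varphi_{uw}:\Sigma\to\Gamma$ for each edge $uw$. A labeling $\ell$ assigns elements of $\Sigma$ to $U$ and elements of $\Gamma$ to $W$. It *satisfies* $uw$ if $\varphi_{uw}(\ell(u))=\ell(w)$. We use the following standard consequence of the PCP theorem and parallel repetition [ALM+98, Raz98], in the regular form of [Fei98].

> For every $\eta>0$ there are fixed $\Sigma$, $\Gamma$ and $\Delta$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which no labeling satisfies more than an $\eta$ fraction of the edges. The graph may be taken to be simple and regular on each side, with positive degrees at most $\Delta$.

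Let $k=\lceil3/\varepsilon\rceil$. Choose an integer $t$ and then $\eta$ so that
$$\Big(1-\frac1{2k^k}\Big)^t\le\frac1k,\qquad\eta=\frac1{2k^3t}.$$
Take a label cover instance for this $\eta$, and write $N(w)$ for the set of neighbors of $w\in W$.

For each $u\in U$ create a cube $Q_u=\{u\}\times\{0,1\}^\Sigma$, and let $V$ be the union of these cubes. The point $(u,p)$ is black if $p$ has an even number of ones, and white otherwise. The graph $G_0$ joins two points of the same cube if they differ in exactly one coordinate.

There is one set $X(w,\tau,g)$ in the list for each choice of

- a vertex $w\in W$,
- a map $\tau:\Gamma\to\{1,\dots,k\}$, and
- a tuple $g=(g_u)_{u\in N(w)}$ of functions $g_u:\{0,1\}^\Sigma\to\{0,1\}$.

Given $w$ and $\tau$, call a coordinate $a\in\Sigma$ *visible in $Q_u$* if $\tau(\varphi_{uw}(a))=1$. For $p\in\{0,1\}^\Sigma$, let $[p]_u$ be obtained from $p$ by setting to zero all coordinates that are not visible in $Q_u$. Define
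$$X(w,\tau,g)=\big\{(u,p):\ u\in N(w),\ g_u([p]_u)=1\big\}.$$
Each set has at most $s=\Delta2^{|\Sigma|}$ points. Each $w$ contributes the same constant number of sets, so the reduction takes polynomial time. In a uniformly random member of the list, $w$ is uniform. Given $w$, all the values of $\tau$ and of the $g_u$ are independent and uniform.

**6.2 Completeness.** Suppose that $\ell$ satisfies all edges. Let $M$ match each point of $Q_u$ to its neighbor in direction $\ell(u)$.

With probability $1-1/k\ge1-\varepsilon$ we have $\tau(\ell(w))\ne1$. In that case, for every $u\in N(w)$, the coordinate $\ell(u)$ is not visible in $Q_u$, because $\varphi_{uw}(\ell(u))=\ell(w)$. The two ends of each edge of $M$ in $Q_u$ then have the same value of $[p]_u$. Hence $X(w,\tau,g)$ is a union of edges of $M$.

**6.3 Soundness.** Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Fix a partition of $V$ into $\zeta n$ parts. A part may contain points from several cubes.

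Call a part *small* if it has at most $k$ points. Fewer than $n/k$ parts are not small, so at least $(\zeta-1/k)n$ points lie in small parts. Call $u\in U$ *exposed* if $Q_u$ meets a small part. The cubes have equal size, so at least a $\zeta-1/k$ fraction of $U$ is exposed.

For each exposed $u$, fix a small part $C_u$ and a point $(u,p_u)\in C_u$. Also fix a nonempty set $A_u\subseteq\Sigma$ of at most $k$ coordinates such that every other point of $C_u\cap Q_u$ differs from $(u,p_u)$ in some coordinate of $A_u$. One coordinate for each other point suffices.

For each $w\in W$, greedily choose exposed neighbors $u_1,u_2,\dots$ subject to two conditions:

1. The set $B_j=\varphi_{u_jw}(A_{u_j})$ is disjoint from $B_1,\dots,B_{j-1}$.
2. The cube $Q_{u_j}$ is disjoint from $C_{u_1},\dots,C_{u_{j-1}}$.

Call $w$ *heavy* if $t$ neighbors are chosen, and stop there. Call $w$ *light* if the process gets stuck earlier.

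**LEMMA 6.2.** *If $w$ is heavy, then with probability at least $1-1/k$ over $\tau$ and $g$, the set $X=X(w,\tau,g)$ meets some part in an odd number of points.*

*Proof.* Let $I$ be the set of indices $j\le t$ such that $\tau$ equals $1$ on all of $B_j$. The sets $B_j$ are disjoint and have size at most $k$. So the events $j\in I$ are independent, and each has probability at least $k^{-k}$.

Fix $\tau$, and fix $g_u$ for all $u\notin\{u_1,\dots,u_t\}$. Reveal $g_{u_1},\dots,g_{u_t}$ in this order. By condition 2, the part $C_{u_j}$ misses all later cubes. Hence $X\cap C_{u_j}$ is determined once $g_{u_j}$ has been revealed.

Suppose $j\in I$, and write $u=u_j$. All coordinates of $A_u$ are visible in $Q_u$. Therefore $[p]_u\ne[p_u]_u$ for every other point $(u,p)$ of $C_u\cap Q_u$. The random bit $g_u([p_u]_u)$ thus decides whether $(u,p_u)\in X$, and it affects no other point of $C_u$. So $|X\cap C_u|$ is odd with probability $1/2$, conditioned on everything revealed before $g_u$.

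It follows that all the numbers $|X\cap C_{u_j}|$ are even with probability at most
$$\mathbb E\big[2^{-|I|}\big]\le\Big(1-\frac1{2k^k}\Big)^t\le\frac1k.\qquad■$$

**LEMMA 6.3.** *At least a $\zeta-2/k$ fraction of $W$ is heavy.*

*Proof.* For each light $w$ we form a list $\Lambda_w\subseteq\Gamma$. First put in all the sets $B_j$ chosen for $w$, which contribute at most $kt$ labels. The chosen parts $C_{u_j}$ together meet at most $kt$ cubes. For each exposed neighbor $u$ whose cube is one of these, add one element of $\varphi_{uw}(A_u)$. Then $|\Lambda_w|\le2kt$.

The greedy process is stuck, so every exposed neighbor $u$ of $w$ violates condition 1 or condition 2. In either case $\varphi_{uw}(A_u)\cap\Lambda_w\ne\emptyset$.

Now label each exposed $u$ by a random element of $A_u$, and each light $w$ with a nonempty list by a random element of $\Lambda_w$. Make these choices uniformly and independently, and label the other vertices arbitrarily. An edge from an exposed vertex to a light vertex is satisfied with probability at least $1/(2k^2t)$. So such edges form at most a $2k^2t\eta=1/k$ fraction of all edges.

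By regularity on $U$, at least a $\zeta-1/k$ fraction of the edges have an exposed end. Hence at least a $\zeta-2/k$ fraction have a heavy end. Regularity on $W$ finishes the proof. ■

By Lemmas 6.2 and 6.3, at least a $\zeta-3/k\ge\zeta-\varepsilon$ fraction of the sets in the list meet some part in an odd number of points. This completes the proof of Lemma 6.1.

**6.4 The approximation gap.**

**THEOREM 6.1.** *Fix constants $1\le\alpha<2$ and $\beta\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for proper penalties always returns a set $F$ with*
$$\operatorname{cost}(F)\le\min_{H\subseteq E}\big\{\alpha\,c(H)+\beta\,\pi(\mathcal U(H))\big\}.$$
*In particular, there is no $\alpha$-approximation algorithm. This holds even under all of the following restrictions, where $s$ depends only on $\alpha$ and $\beta$.*

- *All edges have the same cost, and the penalty is a fixed fee for each unserved customer.*
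- *Each customer has at most $s$ terminals.*
- *All customers are $T$-join customers, or alternatively all are point-to-point customers.*
- *The graph is complete, or alternatively all its components have at most $s$ vertices.*

*Proof.* Choose $\varepsilon>0$ with $\alpha/2+\beta\varepsilon<1-2\varepsilon$, and take an instance from Lemma 6.1. Call $X_i$ *balanced* if it has equally many black and white points. A union of matching edges is balanced. So if more than $\varepsilon m$ sets are unbalanced, we can answer No at once.

Otherwise create one customer for each balanced $X_i$. This is either a $T$-join customer with $T=X_i$, or a point-to-point customer whose sources and destinations are the black and white points of $X_i$. Let $G$ be either $G_0$ or the complete graph on $V$. Each edge costs $m$, and each unserved customer costs $n$.

In the Yes case, the matching $M$ serves every customer whose set is a union of its edges. So $c(M)=mn/2$ and $\pi(\mathcal U(M))\le\varepsilon mn$. The supposed algorithm returns a solution of cost at most
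$$(\alpha/2+\beta\varepsilon)mn<(1-2\varepsilon)mn.$$

In the No case, let $F$ be any solution, and let $\zeta n$ be its number of components. Then $F$ has at least $(1-\zeta)n$ edges. A customer of either kind is unserved if its set meets some component in an odd number of points. At most $\varepsilon m$ sets were discarded, so at least $(\zeta-2\varepsilon)m$ customers are unserved. Therefore
$$\operatorname{cost}(F)\ge(1-\zeta)mn+(\zeta-2\varepsilon)mn=(1-2\varepsilon)mn.$$
The algorithm would thus distinguish the two cases. ■

On $G_0$, the problem without penalties is easy for every proper function $f$. A solution is feasible exactly when $f$ vanishes on each of its components, so each cube can be optimized separately by enumeration.

## 7 Lower bounds in the oracle model

We now count only oracle queries. The algorithm may be randomized, may use unlimited computation, and may query families of any size. It must meet its guarantee with probability at least $1/2$. Both results below use a standard observation.

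**LEMMA 7.1.** *Fix a graph with edge costs. Suppose that every solution costs at least $b$ under a penalty function $\pi_0$. Let $\pi$ be a random penalty function that always has $\mathrm{OPT}(\pi)\le a$, where $a>0$. Suppose that $\Pr[\pi(\mathcal S)\ne\pi_0(\mathcal S)]\le p$ for each fixed family $\mathcal S$. If an algorithm makes at most $q$ queries and has ratio less than $b/a$, then $(q+1)p\ge1/2$.*

*Proof.* Fix the random bits of the algorithm and run it on $\pi_0$. List its queries, together with $\mathcal U(F)$ for its output $F$. With probability at least $1-(q+1)p$, the function $\pi$ agrees with $\pi_0$ on this list. In that event the algorithm also returns $F$ on $\pi$, and $F$ costs at least $b$. Averaging over the random bits proves the claim. ■

**7.1 The factor 2 is optimal unconditionally.**

**THEOREM 7.1.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for infinitely many $n$, every $(2-\varepsilon)$-approximation algorithm for proper penalties makes at least $2^{\gamma n}$ queries. This holds on the complete graph with unit edge costs.*

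*Proof.* Let $k=\lceil5/\varepsilon\rceil$ and $\lambda=2^{4k+2}$. For a large even integer $d$, put $D=2kd$ and $n=\lambda D$. Let $M$ be a uniformly random perfect matching of $V$, viewed as a family of two-element sets. With $r$ as in (2.2), define
$$\pi_0(\mathcal S)=\lambda\min\{D,\ r(\mathcal S)\},\qquad\pi_M(\mathcal S)=\lambda\min\{D,\ r(\mathcal S),\ 2d+r(\mathcal S\mid M)\}.$$

We first check that these functions are proper. If $f$ and $g$ are submodular and $f-g$ is nondecreasing, then $\min\{f,g\}$ is submodular [Lov83]. The difference $r(\mathcal S)-r(\mathcal S\mid M)$ is nondecreasing by the submodularity of $r$. Applying this fact once for the last two terms, and once more for the constant $D$, shows that $\pi_M$ is submodular. The same holds for $\pi_0$. Both functions are normalized and monotone. They depend only on $L(\mathcal S)$, so they have the complement and disjoint union properties.

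Under $\pi_0$, a solution with $j$ components costs at least
$$n-j+\lambda\min\{D,j-1\}\ge n-1.$$
Under $\pi_M$, the matching $M$ costs at most $n/2+2d\lambda=n/2+n/k$. For large $n$, the ratio of these bounds exceeds $2-\varepsilon$.

Fix a family $\mathcal S$. Independently of $M$, choose $\mathcal S'\subseteq\mathcal S$ with $r(\mathcal S')=\min\{D,r(\mathcal S)\}$. If $\pi_M(\mathcal S)\ne\pi_0(\mathcal S)$, then
$$r(\mathcal S'\mid M)\le r(\mathcal S\mid M)<r(\mathcal S')-2d.$$
Since $r(\mathcal S'\mid M)=\dim L(\mathcal S')-\dim(L(\mathcal S')\cap L(M))$, the intersection $L(\mathcal S')\cap L(M)$ has dimension at least $2d$. It therefore takes all possible values on some $2d$ coordinates. So it contains the indicator vector of a set $S$ with $d\le|S|\le n-d$. This set is a union of edges of $M$.

A fixed set of odd size is never such a union. A fixed set of even size $w\in[d,n-d]$ is one with probability
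$$\binom{n/2}{w/2}\Big/\binom nw\ \le\ \binom{n/2}{w/2}^{-1}\ \le\ \binom{n/2}{d/2}^{-1}\ \le\ \Big(\frac dn\Big)^{d/2}\ \le\ \lambda^{-d/2}.$$
The space $L(\mathcal S')$ has at most $2^{D+1}$ vectors. A union bound gives
$$\Pr[\pi_M(\mathcal S)\ne\pi_0(\mathcal S)]\le2^{D+1}\lambda^{-d/2}=2^{1-d}.$$
As $d=n/(2k\lambda)$, the theorem follows from Lemma 7.1. ■

**7.2 Neither closure property can be dropped.** The authors of [SSW07] suspected that closure properties of this kind are needed for their methods. They are in fact needed for any algorithm.

**THEOREM 7.2.** *Suppose that either the complement property or the disjoint union property is omitted from the definition of a proper penalty function. Let $1\le k\le\ell$. On a star with $2\ell$ leaves and unit edge costs, every algorithm with ratio less than $\ell/k$ makes at least $2^{k-1}-1$ queries. In particular, for every fixed $\varepsilon>0$, polynomially many queries cannot give ratio $n^{1-\varepsilon}$.*

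*Proof.* Call a set *short* if it contains the center and at most $\ell$ leaves. Let $Z$ be a uniformly random set of $k$ leaves, and call a short set *bad* if it does not contain $Z$. Let $\pi_0(\mathcal S)=\ell$ if $\mathcal S$ contains a short set, and let $\pi_Z(\mathcal S)=\ell$ if $\mathcal S$ contains a bad set. Both functions are zero otherwise.

These functions are normalized, monotone and submodular. A union of two sets that are not short is not short, and likewise for bad sets. So both functions have the union property, even for sets that intersect.

Every solution costs at least $\ell$ under $\pi_0$. Under $\pi_Z$, joining the center to $Z$ costs $k$. If the two functions differ on $\mathcal S$, then the first short set in $\mathcal S$, in any fixed order, contains $Z$. This has probability at most $2^{-k}$, and Lemma 7.1 applies.

To keep the complement property instead, replace each set by the side of its cut that contains the center before evaluating $\pi_0$ or $\pi_Z$. The same bounds hold. The last statement of the theorem follows by taking $k=\lceil\log^2n\rceil$. ■

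## References

- [AGH+24] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. 2-approximation for prize-collecting Steiner forest. In *SODA*, 2024. arXiv:2309.05172.
- [AGH+25a] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. Prize-collecting forest with submodular penalties: improved approximation. arXiv:2504.15445, 2025.
- [AGH+25b] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. Breaking a long-standing barrier: $2-\varepsilon$ approximation for Steiner forest. In *FOCS*, 2025.
- [AKR95] A. Agrawal, P. Klein, and R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.*, 24(3):440–456, 1995.
- [ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.
- [BGSW93] D. Bienstock, M. X. Goemans, D. Simchi-Levi, and D. P. Williamson. A note on the prize collecting traveling salesman problem. *Math. Programming*, 59:413–420, 1993.
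- [BHM10] M. Bateni, M. Hajiaghayi, and D. Marx. Prize-collecting network design on planar graphs. arXiv:1006.4339, 2010.
- [CC08] M. Chlebík and J. Chlebíková. The Steiner tree problem on graphs: inapproximability results. *Theoret. Comput. Sci.*, 406(3):207–214, 2008.
- [DGKR05] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34(5):1129–1146, 2005.
- [DS05] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.*, 162(1):439–485, 2005.
- [Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.
- [GKTW09] G. Goel, C. Karande, P. Tripathi, and L. Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. In *FOCS*, 2009.
- [GT25] A. Gupta and V. Traub. Steiner forest: a simplified better-than-2 approximation. arXiv:2511.18460, 2025.
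- [GW95] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2):296–317, 1995.
- [HJ06] M. Hajiaghayi and K. Jain. The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema. In *SODA*, pages 631–640, 2006.
- [HKKN12] M. Hajiaghayi, R. Khandekar, G. Kortsarz, and Z. Nutov. Prize-collecting Steiner network problems. *ACM Trans. Algorithms*, 9(1), 2012.
- [IFF01] S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM*, 48(4):761–777, 2001.
- [KOP+17] J. Könemann, N. Olver, K. Pashkovich, R. Ravi, C. Swamy, and J. Vygen. On the integrality gap of the prize-collecting Steiner forest LP. arXiv:1706.06565, 2017.
- [Lov83] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.
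- [QUW17] J. Qian, S. W. Umboh, and D. P. Williamson. Online constrained forest and prize-collecting network design. arXiv:1702.04871, 2017.
- [Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.
- [Sch00] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B*, 80(2):346–355, 2000.
- [SF11] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 40(6):1715–1737, 2011.
- [SSW07] Y. Sharma, C. Swamy, and D. P. Williamson. Approximation algorithms for prize collecting forest problems with submodular penalty functions. In *SODA*, 2007.
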